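# Nearly optimal driving sequences for smooth data augmentation samplers

Claude

*Autonomous unpublished manuscript*

**Abstract:** A data augmentation sampler for $m$ observations uses more than $m$ uniform variables per step, which appears to put quasi-Monte Carlo rates out of reach. We find the best worst-case accuracy that a model-independent driving sequence can give the ordinary average of $n$ steps. The samplers are smooth, have a fixed number of parameters, contract on average near a point where the posterior concentrates, and start near that point. For smoothness of order $\alpha$, the optimal root mean square error is $m^{-1/2}n^{-1}+m^{-\alpha/2}n^{-1/2}$, up to a factor $O(n^\epsilon)$. For analytic problems the second term is absent. This holds along a sequence of run lengths indexed by the primes, for $n\le e^{cm}$, where $c$ depends on $\epsilon$ and the problem class. An exponential restriction is necessary in general. One construction from a small congruential generator attains the rate for every $\alpha$. For probit regression with bounded standardized predictors and coefficient estimates, it gives posterior means an effective sample size of order at least $n^{2-\epsilon}$ in this range, uniformly in $m$.

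**AMS subject classifications:** Primary 65C40; secondary 62F15, 11K45, 11K38.

**Keywords and phrases:** completely uniformly distributed, data augmentation, Gibbs sampler, lattice rule, probit, quasi-Monte Carlo.

## 1. Introduction

A Gibbs sampler turns a stream of uniform numbers into a stream of parameter values. When the input is the whole period of a small random number generator, posterior means are often estimated much more accurately than with IID input. Tribble and Owen (2008) saw this for the probit sampler of Albert and Chib (1993). With 39 latent variables and 3 coefficients, the variances of the estimated coefficients fell by factors of roughly 15 to 45, and the factors tended to grow with the run length $n$. They proved that their sequences are weakly completely uniformly distributed (WCUD). They had no rate of convergence, and saw no grounds for expecting one better than $n^{-1/2}$.

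The obstacle is dimension. With $m$ observations there are more than $m$ inputs per step, the latent inputs are all of comparable importance, and the state depends on many past steps. Standard quasi-Monte Carlo (QMC) bounds pay a factor of $\log n$ for each of these inputs.

This paper determines how much can be gained nevertheless. We consider smooth samplers with a fixed number of parameters. Their mean update contracts near a point where the posterior concentrates, and they start within $O(m^{-1/2})$ of that point. The function being averaged has smoothness $\alpha>0$, and the update has smoothness $\max(\alpha,2)$. For $n\le e^{cm}$, and up to a factor $O(n^\epsilon)$, the smallest worst-case root mean square error is
$$
\frac{1}{m^{1/2}\,n}+\frac{1}{m^{\alpha/2}\,n^{1/2}}. \tag{1}
$$
The Monte Carlo benchmark is $(mn)^{-1/2}$, so for $\alpha\ge1$ the attainable variance reduction is essentially $\min(n,m^{\alpha-1})$. Analytic problems, including probit regression, get nearly the full QMC rate. Problems of finite smoothness get a gain that levels off at a power of the data size. The lower bound applies to every driving sequence chosen without knowledge of the model.

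Section 2 defines the problems. Section 3 expands the output of a sampler in powers of its noise. In Section 4, Theorem 1 bounds the error in each term by discrepancies of low dimensional projections. Section 5 bounds those discrepancies for lattices of dimension up to a small multiple of $\log n$. Theorem 2 then treats the scheme that Tribble and Owen ran. For analytic problems and $n\le e^{cm}$, its error averaged over the multiplier is $O(mn^{-1+\epsilon})$.

Section 6 modifies that scheme, and Theorem 3 shows that the modification attains (1). Section 7 has the matching lower bounds, in Theorem 4. Section 8 verifies the assumptions for probit regression, and Section 9 discusses what is not covered.

We close this introduction with related work. Owen and Tribble (2005) proved consistency on finite state spaces, and Chen, Dick and Owen (2011) extended it to continuous ones. Dick and Rudolf (2014) and Dick, Rudolf and Zhu (2016) showed that sequences with nearly the Monte Carlo rate exist. They obtained better rates for chains that can move from anywhere to anywhere, using inputs tailored to the chain. Chen (2011) obtained $O(n^{-1+\epsilon})$ under strong contraction and further conditions, with a sequence tied to the contraction. Liu (2023) treated Langevin samplers, assuming bounded variation and retaining a bias term. Du and He (2025) reported empirical gains in a 1049 dimensional data augmentation sampler. Du, Dick, Pan and Zhu (2026), who study arrays of parallel chains, note that rates are lacking for the single-chain constructions used in practice.

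Several of our tools are borrowed. The view of a Gibbs sampler as a noisy EM algorithm appears in Sahu and Roberts (1999). Dimension-free QMC bounds from summable weights go back to Sloan and Woźniakowski (1998) and Kuo (2003). Our use of analytic dependence on the inputs parallels Cohen, DeVore and Schwab (2011) and Kuo, Schwab and Sloan (2012). Choosing at random among good lattices is an idea of Bakhvalov, developed by Kritzer et al. (2019), and we use the componentwise version of Dick, Goda and Suzuki (2022). One of our lower bounds uses a positivity argument of the kind in Novak (1999).

## 2. Background

### 2.1. Data augmentation samplers

The sampler has state $x_t\in\mathbb R^q$ and a measurable update $x_t=\Psi(x_{t-1},u_t)$, where $u_t\in(0,1)^s$ and $s=r+m$. The first $r$ inputs are used to draw parameters and the other $m$ are used to draw latent variables. Under IID inputs there is a stationary distribution $\pi$. We estimate $\mu=\int f\,d\pi$ by
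$$
\hat\mu=\frac1n\sum_{t=1}^n f(x_t).
$$

A latent variable enters the update through an average of $m$ terms. A parameter input acts on the scale of the posterior standard deviation. Accordingly, put $b_j=m^{-1/2}$ for $j\le r$ and $b_j=m^{-1}$ for $j>r$. Then $\sum_jb_j^2=(r+1)/m$.

Smoothness is measured on the Euclidean ball $|x|<R$. For $0<\alpha<\infty$, the norm $\|g\|_{C^\alpha}$ is the smallest common bound on the derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ and on the Hölder constant, with exponent $\alpha-\lceil\alpha\rceil+1$, of the last of them. The symbol $\alpha=\omega$ denotes the analytic case. There $\|g\|_{C^\omega}$ is the supremum of a holomorphic extension of $g$ to the complex ball $|x|<R$. We treat $\omega$ as larger than every number, so that $m^{-\omega/2}=0$.

Put $\alpha_1=\min(\alpha,1)$ and $\alpha_2=\max(\alpha,2)$. An unadorned $\|\cdot\|$ is the $C^{\alpha_2}$ norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. For $0<v<1$ let $\bar v=\min(v,1-v)$ and $W(v)=\log(1/\bar v)$.

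**Definition 1.** *Fix $q$, $r$, $B\ge2$, $R>0$ and $0<\rho<1$. The problem $(\Psi,\pi,x_0,f)$ belongs to $\mathcal S_\alpha$ if the following four conditions hold.*

*(i) For $|x|<R$,*
$$
\Psi(x,u)=M(x)+\sum_{j=1}^s\xi_j(x,u_j),\qquad \int_0^1\xi_j(x,v)\,dv=0, \tag{2}
$$
*where $M(0)=0$, $\|M\|\le B$, and $M'(0)$ has operator norm at most $\rho$.*

*(ii) Each map $v\mapsto\xi_j(\cdot,v)$ is continuously differentiable into $C^{\alpha_2}$, with*
$$
\|\partial_v\xi_j(\cdot,v)\|\le\frac B{\bar v}\Big(\frac1m+\frac{b_j}{\sqrt{W(v)}}\Big). \tag{3}
$$

*(iii) $\pi(|x|>y)\le Be^{-my^2/B}$ for $0<y\le R$, and $|x_0|\le Bm^{-1/2}$.*

*(iv) $\|f\|_{C^\alpha}\le B$, and $f$ is measurable with $|f|\le B$ on $\mathbb R^q$.*

The origin plays the role of the posterior mode and $M$ that of the EM map. Condition (3) is a boundary growth condition like those of Owen (2006). It allows unbounded variables generated by inversion. Section 8 removes the boundedness of $f$ for probit posterior means.

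### 2.2. Driving sequences

We arrange the driving sequence as an $n\times s$ array $(u_{t,j})$ with rows $u_t$. For the analysis only, the rows are extended periodically to all integers $t$.

In the constructions, $N$ is an odd prime and $L$ is the smallest prime that is at least $(\log N)^2$ and does not divide $N-1$. Since $N-1$ has at most $\log_2N$ prime factors, the prime number theorem gives $L=O((\log N)^2)$. The run length is either $n=N$ or $n=L(N-1)$.

The *window* at time $t$ is $\mathbf u_t=(u_t,\dots,u_{t-L+1})$. For a function $G$ on $(0,1)^{sL}$, write
$$
\mathcal E(G)=\frac1n\sum_{t=1}^nG(\mathbf u_t)-\int G .
$$
The *discrepancy* of a point set is the supremum, over axis parallel boxes, of the absolute difference between the fraction of points in the box and its volume.

### 2.3. Conventions

We fix a small $\theta\in(0,1)$. Positive constants $C$ and $c$ may change from line to line. They depend only on $q,r,\alpha,B,R,\rho$ and $\theta$.

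In the upper bounds we assume $n\le e^{cm}$. By decreasing $c$ we may therefore suppose that $m$ is large, and that any term $\mathrm{poly}(n,m)e^{-c'm}$ which arises is $O(m^{-1/2}n^{-1})$. Euler's totient satisfies $\phi(N-1)\ge cN/\log N$.

## 3. Expansion of the sampler

The noise in a row $u$ is the function $e=\sum_j\xi_j(\cdot,u_j)$. We write $e_t$ for the noise in row $t$, and $\Xi=\sum_j\|\xi_j(\cdot,u_j)\|$.

**Lemma 1.** *If $u$ is uniform on $(0,1)^s$ then $\|\Xi\|_m\le C$. Moreover $\|\lambda(e)\|_p\le C\sqrt{p/m}$ for $2\le p\le m$ and every linear functional $\lambda$ of norm at most one.*

*Proof.* Integrating (3) from $1/2$ and using the zero mean gives
$$
\|\xi_j(\cdot,1/2)\|\le Cb_j,\qquad \|\xi_j(\cdot,v)\|\le C\big(W(v)/m+b_j\sqrt{W(v)}\big).
$$
The variables $W(u_j)-\log2$ are independent standard exponentials. Each of the $r$ parameter terms thus has $L^p$ norm at most $C\sqrt{p/m}$. The latent terms are bounded by $CW(u_j)/m$, so the moments of the Gamma distribution give the bound on $\Xi$. Bernstein's inequality for centered subexponential variables (Vershynin, 2018, Theorem 2.8.1) bounds the $L^p$ norm of their contribution to $\lambda(e)$ by $C(\sqrt{p/m}+p/m)$. □

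For finite $\alpha$, let $M^\circ$ and $e^\circ$ be the Taylor polynomials at $0$ of degree $\lceil\alpha_2\rceil-1$, and let $f^\circ$ be the one of degree $\lceil\alpha\rceil-1$. For $\alpha=\omega$ they are the functions themselves. Put $\rho_0=(1+\rho)/2$ and $\rho_1=(1+\rho_0)/2$. Fix $R_0\le R/4$ so small that $|M'|\le\rho_0$ on the real ball of radius $R_0$, and $|(M^\circ)'|\le\rho_0$ on the complex ball of radius $2R_0$.

Call a row *good* if $\Xi$ is below a suitable constant and $\Psi(\cdot,u)$ maps the closed real ball of radius $R_0$ into itself with Lipschitz constant $\rho_1$. A uniform row is good with probability at least $1-Ce^{-cm}$. Indeed, Lemma 1 and Markov's inequality bound $\Xi$ with that probability. When $\Xi$ is bounded, so are the Lipschitz constants of $e$ and $e'$ on the ball. It then suffices that $e$ and $e'$ be small on a fixed finite net. That follows from Lemma 1 with $p$ a small multiple of $m$.

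Along good rows, a chain in that ball satisfies
$$
|x_t|\le\rho_1|x_{t-1}|+|e_t(0)|. \tag{4}
$$
Let $F(\mathbf u_t)$ be the value of $f$ at time $t$ for a chain started from $0$ at time $t-L$.

**Lemma 2.** *If every row of the array is uniformly distributed, then*
$$
\|\hat\mu-\mu\|_2\le\|\mathcal E(F)\|_2+Cm^{-\alpha_1/2}n^{-1}.
$$

*Proof.* Since $f$ is bounded, we may restrict to the event that all rows are good. There, by (4) and Lemma 1, every state of the sampler and of each window chain has $L^2$ norm at most $Cm^{-1/2}$. At time $t$ the two chains have shared $\min(t,L)$ contracting steps. So $f(x_t)-F(\mathbf u_t)$ has $L^2$ norm at most $C(\rho_1^{\min(t,L)}m^{-1/2})^{\alpha_1}$ on that event. We average over $t$ and use $\rho_1^{\alpha_1L}\le C/n$.

To compare $\int F$ with $\mu$, run a stationary IID-driven chain for $m+L$ steps. Apart from an event of probability at most $C(m+L)e^{-cm}$, it starts in the ball of radius $R_0$ and all its rows are good. On the remaining event, (4) shows that its state after $m$ steps has $L^2$ norm at most $Cm^{-1/2}$. Contraction over the last $L$ steps gives $|\mu-\int F|\le Cm^{-\alpha_1/2}n^{-1}$. □

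Let $T_k$ be the set of lag vectors $\tau$ with $0\le\tau_1\le\dots\le\tau_k<L$. There are $\binom{d+k-1}{k-1}$ of them with $\tau_k=d$. Therefore
$$
\sum_{\tau\in T_k}\rho_1^{\tau_k}\binom{\tau_k+k-1}{k-1}\le\bigg(\sum_{d\ge0}\rho_1^{d/2}\binom{d+k-1}{k-1}\bigg)^2=(1-\sqrt{\rho_1})^{-2k}. \tag{5}
$$

**Lemma 3.** *For $k\ge1$ and $\tau\in T_k$ there is a $k$-linear form $A_\tau$ on $C^{\alpha_2}$, of norm at most $C^k\rho_1^{\tau_k}$, with the following property. Put $P_\tau(\mathbf u_t)=A_\tau(e_{t-\tau_1},\dots,e_{t-\tau_k})$, and for $1\le K\le cm$ define $G_K$ by*
$$
F=f(0)+\sum_{k=1}^K\sum_{\tau\in T_k}P_\tau+G_K. \tag{6}
$$
*If the rows of a window $\mathbf u$ are uniform, with any dependence between them, then*
$$
\|G_K(\mathbf u)\|_2\le(CK/m)^{(K+1)/2}+Cm^{-\alpha/2}+CLe^{-cm}.
$$

*Proof.* Let $\mathcal B$ be the Banach space of bounded holomorphic $\mathbb C^q$-valued maps on the complex ball of radius $2R_0$. The map $e\mapsto e^\circ$ into $\mathcal B$ is bounded and linear. By the mean value property, $\|e^\circ\|_{\mathcal B}$ is at most a constant times the average of $|e^\circ|$ over the complex ball of radius $4R_0$. Lemma 1 and Minkowski's inequality give
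$$
\big\|\,\|e^\circ\|_{\mathcal B}\big\|_p\le C\sqrt{p/m},\qquad 2\le p\le m. \tag{7}
$$

Let $\eta_0=(1-\rho_0)R_0/2$. If $\|g\|_{\mathcal B}<\eta_0$, then $M^\circ+g$ maps the closed complex ball of radius $R_0$ into itself. By Cauchy's estimate its Lipschitz constant there is at most $\rho_1$. Hence
$$
\mathcal F_d(g_0,\dots,g_d)=f^\circ\circ(M^\circ+g_0)\circ\dots\circ(M^\circ+g_d)(0)
$$
is holomorphic on a product of balls of radius $\eta_0$. Put $\mathcal F_{-1}=f(0)$. The difference $\mathcal F_d-\mathcal F_{d-1}$ is bounded by $C\rho_1^d$ and vanishes when $g_d=0$.

Expand this difference into polynomials that are homogeneous of degree $k_i$ in $g_i$. Only terms with $k_d\ge1$ occur. Cauchy's estimate on a polydisc bounds each term by $C\rho_1^d\prod_i(\|g_i\|_{\mathcal B}/\eta_0)^{k_i}$. A homogeneous polynomial of degree $k$ and norm one is the diagonal of a $k$-linear form of norm at most $k^k/k!$ (Mujica, 1986, Chapter I). Applying this in each variable gives a form of norm at most $C^k\rho_1^d$, where $k=\sum_ik_i$. Index it by the vector $\tau$ that lists each $i$ exactly $k_i$ times. Composing it with $e\mapsto e^\circ$ defines $A_\tau$.

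By (5), the norms on $\mathcal B$ of the forms of order $k$ sum to at most $C_1^k$ for some constant $C_1$. Let $\eta_1=\min(\eta_0,1/C_1)/2$. Let $\Omega$ be the event that every row of the window is good and has $\|e^\circ\|_{\mathcal B}\le\eta_1$. By (7), $\Pr(\Omega^c)\le CLe^{-cm}$.

On $\Omega$ the series converges absolutely to $F^\circ=\mathcal F_{L-1}(e_t^\circ,\dots,e_{t-L+1}^\circ)$. By Hölder's inequality and (7), the terms of order above $K$ contribute at most
$$
\sum_{k>K}C_1^k\eta_1^{k-K-1}\big(C\sqrt{K/m}\big)^{K+1}\le(CK/m)^{(K+1)/2}
$$
in $L^2$. Similarly, the double sum in (6) has $L^4$ norm at most $\sum_{k\le K}(C\sqrt{K/m})^k\le C$. The contribution of $\Omega^c$ to $\|G_K\|_2$ is thus at most $CLe^{-cm}$.

It remains to compare $F$ and $F^\circ$ on $\Omega$. They are equal when $\alpha=\omega$. Otherwise let $y_i$ and $y_i^\circ$ be the two chains, both started at $0$. Both stay in the real ball of radius $R_0$. Because $\Xi$ is bounded on good rows, Taylor's theorem gives
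$$
|y_{i+1}-y^\circ_{i+1}|\le\rho_1|y_i-y_i^\circ|+C|y_i^\circ|^{\alpha_2}.
$$
The chain $y_i^\circ$ satisfies (4), so on $\Omega$ its $L^p$ norm is $O(m^{-1/2})$ for each fixed $p$. Therefore $\|(y_L-y_L^\circ)1_\Omega\|_2\le Cm^{-\alpha_2/2}$. Finally $|F-F^\circ|\le C|y_L-y^\circ_L|^{\alpha_1}+C|y^\circ_L|^\alpha$, and $\alpha_1\alpha_2\ge\alpha$. □

We will use $K=\lceil\delta\log N\rceil$. The bounds below contain factors $C^K$ in which $C$ does not depend on $\delta$. We first choose $\delta\le1$ so small that those factors are $O(N^\theta)$. We then choose $c$ so small that $n\le e^{cm}$ forces $K\le m/6$, and $CK/m\le e^{-2/\delta}$ in Lemma 3. Then $(CK/m)^{K/2}\le1/N$, and so
$$
\|G_K(\mathbf u)\|_2\le Cm^{-1/2}N^{-1+\theta}+Cm^{-\alpha/2}. \tag{8}
$$

## 4. A discrepancy inequality

By multilinearity $P_\tau=\sum_{\mathbf j}Q_{\tau,\mathbf j}$, where $\mathbf j$ ranges over $\{1,\dots,s\}^k$ and
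$$
Q_{\tau,\mathbf j}(\mathbf u_t)=A_\tau\big(\xi_{j_1}(\cdot,u_{t-\tau_1,j_1}),\dots,\xi_{j_k}(\cdot,u_{t-\tau_k,j_k})\big).
$$
This term depends on at most $k$ inputs. The *$(\tau,\mathbf j)$ projection* of the array is the set of $n$ points with coordinates $u_{t-\tau_i,j_i}$, one coordinate for each distinct pair $(\tau_i,j_i)$.

Let $\nu_\ell=\nu_\ell(\mathbf j)$ be the number of times that column $\ell$ occurs in $\mathbf j$. Define $\gamma(\mathbf j)=\prod_\ell\gamma_\ell(\nu_\ell)$, where $\gamma_\ell(0)=1$ and
$$
\gamma_\ell(\nu)=\begin{cases}(\nu/m)^{\nu/2},&\ell\le r,\\ (\nu/m)^\nu,&\ell>r.\end{cases}
$$

**Lemma 4.** *There is a constant $C_0$, depending only on $r$, such that for $1\le k\le m/6$, every column $\ell$ and $i\in\{0,1,2\}$,*
$$
\sum_{\mathbf j:\ \nu_\ell(\mathbf j)\ge i}\gamma(\mathbf j)\le C_0^k\,b_\ell^{\,i}.
$$

*Proof.* Group the tuples by their multiplicities and use $k!\le k^k$. The unrestricted sum is then at most $\prod_\ell\sum_{\nu=0}^k\gamma_\ell(\nu)k^\nu/\nu!$. The restriction replaces factor $\ell$ by its part with $\nu\ge i$.

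For a latent column, term $\nu$ is at most $(3k/m)^\nu$. The factor is at most $\exp(6k/m)$, and its part with $\nu\ge i$ is at most $2(3kb_\ell)^i$. For a parameter column, the factor is at most $\exp(k)$, and its part with $\nu\ge i$ is at most $(\sqrt k\,b_\ell)^i\exp(k)$. Multiplying these bounds gives the result. □

Given numbers $D_{\tau,\mathbf j}\ge0$, put
$$
X_\ell(\tau)=\sum_{\mathbf j:\ \max\mathbf j=\ell}\gamma(\mathbf j)\,b_\ell^{-\min(\nu_\ell,2)}D_{\tau,\mathbf j}. \tag{9}
$$

**Theorem 1.** *Suppose that the columns of the array are independent and that every entry is uniform. Let $k\le m/6$ and $\tau\in T_k$. Suppose that each $(\tau,\mathbf j)$ projection almost surely has discrepancy at most the nonrandom number $D_{\tau,\mathbf j}$. Then*
$$
\|\mathcal E(P_\tau)\|_2\le C^k\rho_1^{\tau_k}\min\bigg\{\Big(\sum_{\mathbf j}\gamma(\mathbf j)D_{\tau,\mathbf j}\Big)^{1-\theta},\ \ m^{-1/2}\max_\ell X_\ell(\tau)^{1-\theta}\bigg\}.
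$$

*Proof.* Suppressing the first argument of $\xi_j$, we have
$$
\xi_j(u)=\xi_j(1/2)+\int_{1/2}^1\xi_j'(v)1_{u>v}\,dv-\int_0^{1/2}\xi_j'(v)1_{u<v}\,dv.
$$
Write this as $\int1_I(u)\,d\zeta_j(I)$, an integral over intervals $I$, in which $I=(0,1)$ carries the first term. Let $|\zeta_j|$ be the positive measure obtained by taking norms. By (3),
$$
|\zeta_j|\{I:|I|\ge e^{-y}\}\le C(b_j+y/m+b_j\sqrt y),\qquad y\ge0. \tag{10}
$$

Substitute this representation in each argument of $A_\tau$. The product of the indicators of $I_1,\dots,I_k$ is the indicator of a box in the $(\tau,\mathbf j)$ projection. Let $\Delta$ be the fraction of points in that box minus its volume. Minkowski's inequality gives
$$
\|\mathcal E(Q_{\tau,\mathbf j})\|_2\le C^k\rho_1^{\tau_k}\int\|\Delta\|_2\prod_{i=1}^k d|\zeta_{j_i}|(I_i).
$$

Let $\varpi=\prod_\ell\min\{|I_i|:j_i=\ell\}$, where the product is over the columns in $\mathbf j$. The box has volume at most $\varpi$. By independence of the columns, each point falls in it with probability at most $\varpi$. Hence
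$$
\|\Delta\|_2\le\min(D_{\tau,\mathbf j},2\sqrt\varpi)\le2D_{\tau,\mathbf j}^{1-\theta}\varpi^{\theta/2}.
$$

The integral of $\varpi^{\theta/2}$ factors over columns. Let $Y$ be exponential with mean $2/\theta$, so that $y^{\theta/2}=\Pr(e^{-Y}\le y)$ for $0<y\le1$. By (10), a column $\ell$ that occurs $\nu$ times contributes
$$
E\big[\,|\zeta_\ell|\{I:|I|\ge e^{-Y}\}^\nu\big]\le C^\nu(\nu/m+b_\ell\sqrt\nu)^\nu\le C^\nu\gamma_\ell(\nu).
$$
This also justifies the interchanges of integrals, and it proves that
$$
\|\mathcal E(Q_{\tau,\mathbf j})\|_2\le C^k\rho_1^{\tau_k}\gamma(\mathbf j)D_{\tau,\mathbf j}^{1-\theta}. \tag{11}
$$
Summing (11), with Hölder's inequality and Lemma 4, gives the first bound.

For the second, consider tuples with $\max\mathbf j=\ell$. Let $Z_{\ell,1}$ be the sum of $\mathcal E(Q_{\tau,\mathbf j})$ over those with $\nu_\ell=1$, and let $Z_{\ell,2}$ be the sum over those with $\nu_\ell\ge2$. The same argument gives
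$$
\|Z_{\ell,i}\|_2\le C^k\rho_1^{\tau_k}b_\ell^{\,i}X_\ell(\tau)^{1-\theta}.
$$
Each $Q_{\tau,\mathbf j}$ in $Z_{\ell,1}$ is linear in a single mean zero factor from column $\ell$. It has integral zero, and conditional mean zero given the earlier columns. The $Z_{\ell,1}$ are therefore orthogonal, and
$$
\|\mathcal E(P_\tau)\|_2\le\Big(\sum_\ell\|Z_{\ell,1}\|_2^2\Big)^{1/2}+\sum_\ell\|Z_{\ell,2}\|_2 .
$$
Since $\sum_\ell b_\ell^2=(r+1)/m$, the second bound follows. □

## 5. Lattice constructions

The classical discrepancy bound for lattices, as in Niederreiter (1977), carries a factor $(\log N)^k$. That is too large when $k$ is proportional to $\log N$. The next lemma gains a factor comparable to $k!$, as Atanassov (2004) did for Halton points. Put $\Lambda=\lceil\log_2N\rceil$.

**Lemma 5.** *There is an absolute constant $C_2\ge2$ with the following property. For every $k$ and $N$ there is a permutation invariant measure $\sigma_k$ on $\mathbb Z_N^k\setminus\{0\}$, of mass at most one, such that for every $g\in\mathbb Z_N^k$, every translate modulo 1 of the points $yg/N$, $y\in\mathbb Z_N$, has discrepancy at most*
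$$
\Gamma_k\big(N^{-1}+\sigma_k\{h:h\cdot g=0\}\big),\qquad\text{where }\ \Gamma_k=C_2^k\binom{\Lambda+k}{k}.
$$

*Proof.* We treat products of arcs of the circle, which covers all translates. For $h\in\mathbb Z$ put $a_i(h)=\min(2^{-i},2^i/h^2)$, with $a_i(0)=2^{-i}$. Then $\sum_ha_i(h)\le5$. For $i\le\Lambda$, the sum over nonzero multiples of $N$ is at most $8/N$.

Let $I$ be an arc and let $p_i$ be the uniform density on $[0,2^{-i}]$. Put $\psi_0=|I|$ and $\psi_i=1_I*(p_i-p_{i-1})$ for $i\ge1$. For $h\ne0$ the Fourier coefficients satisfy
$$
|\widehat{1_I}(h)|\le\frac1{\pi|h|},\qquad|\hat p_i(h)-1|\le\pi|h|2^{-i},\qquad|\hat p_i(h)|\le\frac{2^i}{\pi|h|}.
$$
It follows that $|\hat\psi_i|\le3a_i$.

For $i\ge1$, both $\psi_i$ and the remainder $1_I-\sum_{l<i}\psi_l$ are bounded by one and vanish outside two arcs of length $2^{1-i}$. Both are thus dominated in absolute value by a sum $\chi_i$ of two periodized tent functions of height 2 and base $2^{2-i}$. Put $\chi_0=1$. Then $|\hat\chi_i|\le8a_i$ for all $i$.

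Expand the indicator of $I_1\times\dots\times I_k$ one coordinate at a time. In a term that has already used indices $i_1,\dots,i_{l-1}$, expand coordinate $l$ into the $\psi_i$ with $i<\Lambda-i_1-\dots-i_{l-1}$ and a remainder. Do not expand a term further once it contains a remainder. With each factor acting on its own coordinate, this gives
$$
\bigg|\prod_l1_{I_l}-\sum_{i_1+\dots+i_k<\Lambda}\prod_l\psi_{i_l}\bigg|\le\sum_{i_1+\dots+i_k=\Lambda}\prod_l\chi_{i_l}.
$$
There are $\binom{\Lambda+k}k$ index vectors in all. Each product on the right has integral at most $8^k/N$. For each product of $\psi$'s or $\chi$'s, the lattice average differs from the integral by at most
$$
8^k\sum_{h\in\mathbb Z^k\setminus\{0\},\ h\cdot g\equiv0}\ \prod_la_{i_l}(h_l).
$$
The vectors $h\in N\mathbb Z^k$ contribute at most $8k5^{k-1}/N$ to this sum. Reduce all other $h\in\mathbb Z^k$ modulo $N$, give them weight $5^{-k}\prod_la_{i_l}(h_l)$, and average over the index vectors. That defines $\sigma_k$ and proves the bound. □

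Since $\binom{\Lambda+k}k\le y^{-k}(1+y)^{\Lambda+k}$ for every $y>0$, a small fixed $y$ gives
$$
\Gamma_k\le C^kN^\theta. \tag{12}
$$

The array of Tribble and Owen (2008, Section 7) is built from a primitive root $a$ modulo $N$. It has $n=N$ rows, each of the form $y(1,a,\dots,a^{s-1})/N$ modulo 1. The first row has $y=0$. The rest fall into $\gcd(s,N-1)$ equal blocks, and row $i$ of block $l$, both counted from zero, has $y=a^{l+is}$. Thus $y$ runs through $\mathbb Z_N$ once. One uniform random vector is then added modulo 1 to all the rows.

**Theorem 2.** *For every $\epsilon>0$ there are $C$ and $c$, depending only on $\epsilon$ and the constants in Definition 1, with the following property. For every problem in $\mathcal S_\omega$ and every odd prime $N\le e^{cm}$, the estimate $\hat\mu_a$ from this array satisfies*
$$
\frac1{\phi(N-1)}\sum_{a\ \mathrm{primitive}}\|\hat\mu_a-\mu\|_2\le CmN^{-1+\epsilon}.
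$$

*Proof.* For fixed $a$, the columns are independent and the entries are uniform. All but at most $sL$ windows lie within one block. So, apart from at most $sL$ points, the $(\tau,\mathbf j)$ projection is a translate of the lattice whose generator $g$ has entries $a^{j_i-1-s\tau_i}$.

Distinct pairs $(\tau_i,j_i)$ give distinct exponents, in a range of length less than $sL$. For $h\ne0$ the equation $h\cdot g=0$ therefore holds for at most $sL$ values of $a$. By Lemma 5 we may take numbers $D_{\tau,\mathbf j}$ whose average over $a$ is at most $3\Gamma_ksL/\phi(N-1)$.

The first bound of Theorem 1, Jensen's inequality, Lemma 4 and (12) show that the average of $\|\mathcal E(P_\tau)\|_2$ is at most $C^k\rho_1^{\tau_k}mN^{-1+3\theta}$. By (5) and the choice of $K$, the sum over $\tau$ and $k\le K$ is $O(mN^{-1+4\theta})$. Applying (8) to the array and to IID rows gives $\|\mathcal E(G_K)\|_2\le Cm^{-1/2}N^{-1+\theta}$. Lemma 2 and (6) complete the proof when $4\theta\le\epsilon$. □

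Once $N\ge m^{3/(2\epsilon)}$, this bound is $Cm^{-1/2}N^{-1+2\epsilon}$, which matches (1) in the analytic case.

## 6. A nearly optimal driving sequence

We now remove the extra powers of $m$ and allow finite smoothness. Each column gets its own seed. The rotation has period $L$ rows, and each entry is jittered within its cell.

Let $n=L(N-1)$. Given a primitive root $a$ and nonzero seeds $z_1,\dots,z_s\in\mathbb Z_N$, put
$$
u_{t,j}=\frac{\big((z_ja^t+U_{t\bmod L,\,j})\bmod N\big)+V_{t,j}}{N},\qquad1\le t\le n. \tag{13}
$$
The $U$'s are uniform on $\mathbb Z_N$ and the $V$'s are uniform on $(0,1)$. They are independent of each other and of $(a,z)$. Given $(a,z)$, the columns are independent and every window is uniform on $(0,1)^{sL}$.

Let $g$ have entries $z_ja^{-l}$, for $0\le l<L$ and $1\le j\le s$. As $t$ runs through one residue class modulo $L$, the value $y=a^t$ runs once through the nonzero residues, because $L$ and $N-1$ are coprime. Within that class, window $t$ lies in the cell of side $1/N$ indexed by $yg+U'$. Here $U'$ is uniform on $\mathbb Z_N^{sL}$ and does not change within the class.

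Omitting $y=0$ changes a discrepancy by at most $1/N$. Jitter in at most $k$ coordinates adds at most $k/N$. By Lemma 5 we may therefore use
$$
D_{\tau,\mathbf j}=\Gamma_k\big(2/N+\sigma\{h:h\cdot g=0\}\big) \tag{14}
$$
in Theorem 1. In (14), $\sigma$ is the measure of Lemma 5 on the distinct pairs $(\tau_i,j_i)$.

To choose the seeds, insert (14) in (9) and define
$$
X_\ell=\sum_{1\le k\le\min(\Lambda,\,m/6)}\ \sum_{\tau\in T_k}\frac{X_\ell(\tau)}{(2C_0)^k\,\Gamma_k\binom{\tau_k+k-1}{k-1}},\qquad\kappa=\frac{L+1}{\phi(N-1)}.
$$
The score $X_\ell$ is determined by $a,z_1,\dots,z_\ell$. The construction has three steps.

1. Draw $a$ uniformly from the primitive roots.
2. For $\ell=1,\dots,s$, draw $z_\ell$ uniformly from the $(N-1)/2$ nonzero residues that give the smallest $X_\ell$, breaking ties by a fixed rule.
3. Accept $(a,z)$ if $\max_\ell X_\ell\le24(r+1)L\kappa$. Otherwise start again.

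Only $N$, $m$ and $r$ are used. The next lemma holds without the restriction $n\le e^{cm}$.

**Lemma 6.** *Step 3 accepts with probability at least $1/2$. For the resulting array and every square integrable $G$ on $(0,1)^{sL}$,*
$$
\|\mathcal E(G)\|_2\le C\sqrt\kappa\,\Big(\int|G|^2\Big)^{1/2}.
$$

*Proof.* First consider $(a,z)$ before Step 3. For nonzero $h\in\mathbb Z_N^{sL}$, write $h\cdot g=\sum_jz_jH_j(a^{-1})$, where the polynomials $H_j$ have degree below $L$ and are not all zero. They all vanish at $a^{-1}$ with probability at most $(L-1)/\phi(N-1)$. Otherwise take the last $j$ with $H_j(a^{-1})\ne0$. Given $a$ and the earlier seeds, at most one value of $z_j$ makes $h\cdot g=0$. Therefore
$$
\Pr(h\cdot g=0)\le\kappa. \tag{15}
$$

Let $Y_\ell$ be the average of $X_\ell$ over all nonzero values of $z_\ell$. Step 2 ensures that $X_\ell\le2Y_\ell$. For $\ell>r$ we have $Y_\ell\le Y_s$, because relabeling column $\ell$ as column $s$ maps the terms of $Y_\ell$ injectively to equal terms of $Y_s$. Hence
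$$
\max_\ell X_\ell\le2(Y_1+\dots+Y_r+Y_s).
$$
The proof of (15) applies equally to columns $1,\dots,\ell$ when $z_\ell$ is an independent uniform seed. Each $D_{\tau,\mathbf j}$ in $Y_\ell$ then has mean at most $3\Gamma_k\kappa$. Lemma 4 gives
$$
EY_\ell\le\sum_{k\ge1}(2C_0)^{-k}L\cdot2C_0^k\cdot3\kappa\le6L\kappa .
$$
Markov's inequality proves the first claim. After acceptance, (15) holds with $2\kappa$ in place of $\kappa$.

For the second claim we may assume $\int G=0$ and $\int|G|^2=1$. Let $\bar G$ be the average of $G$ over each cell, regarded as a function on $\mathbb Z_N^{sL}$. Parseval's identity gives
$$
E\bigg|\frac1N\sum_{y\in\mathbb Z_N}\bar G(yg+U')\bigg|^2=\sum_{h\ne0}|\widehat{\bar G}(h)|^2\Pr(h\cdot g=0)\le2\kappa.
$$
Omitting $y=0$ and averaging over the $L$ residue classes yields $\|\mathcal E(\bar G)\|_2\le C\sqrt\kappa$. Given all the cells, the terms $(G-\bar G)(\mathbf u_t)$ have mean zero, and two of them are independent when their windows are disjoint. So $\|\mathcal E(G-\bar G)\|_2^2\le2L/n\le2\kappa$. □

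Applied to indicators of boxes, Lemma 6 shows that for fixed $m$ and $N\to\infty$ the sequence is pointwise WCUD. It is then WCUD by Lemma 1 of Tribble and Owen (2008).

**Theorem 3.** *Let $0<\alpha<\infty$ or $\alpha=\omega$, and let $\epsilon>0$. There are $C$ and $c$, depending only on $\alpha$, $\epsilon$ and the constants in Definition 1, with the following property. If $n=L(N-1)\le e^{cm}$, then for every problem in $\mathcal S_\alpha$ the array (13), with $(a,z)$ from Steps 1–3, gives*
$$
\|\hat\mu-\mu\|_2\le Cn^\epsilon\big(m^{-1/2}n^{-1}+m^{-\alpha/2}n^{-1/2}\big).
$$

*Proof.* Our $K$ is at most $\min(\Lambda,m/6)$. For accepted $(a,z)$ and $k\le K$, Step 3 and (12) give
$$
\max_\ell X_\ell(\tau)\le C^k\binom{\tau_k+k-1}{k-1}N^{-1+2\theta}.
$$
Apply the second bound of Theorem 1 conditionally on $(a,z)$, and sum using (5). By the choice of $K$,
$$
\sum_{k\le K}\sum_{\tau\in T_k}\|\mathcal E(P_\tau)\|_2\le C^Km^{-1/2}N^{-1+3\theta}\le Cm^{-1/2}N^{-1+4\theta}.
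$$
Lemma 6 and (8) give
$$
\|\mathcal E(G_K)\|_2\le CN^{-1/2+\theta}\big(m^{-1/2}N^{-1+\theta}+m^{-\alpha/2}\big).
$$
The extra term $m^{-\alpha_1/2}n^{-1}$ in Lemma 2 is at most (1). Since $N\le n\le CN(\log N)^2$, the result follows when $5\theta\le\epsilon$. □

## 7. Lower bounds

In this section the array is arbitrary. It may be deterministic or random, and it need not be WCUD. We require only that its distribution not depend on the problem.

**Theorem 4.** *Consider any such $n\times s$ array, and let $\mathcal R_\alpha=\sup_{\mathcal S_\alpha}\|\hat\mu-\mu\|_2$.*

*(a) For every $\alpha$, including $\omega$, we have $\mathcal R_\alpha\ge cm^{-1/2}n^{-1}$.*

*(b) Suppose that $\log(2n)\le m/5$, and put $\lambda=(12m\log(2n))^{1/2}$. Then*
$$
\mathcal R_\alpha\ge\tfrac15\lambda^{-\alpha}n^{-1/2}\quad(0<\alpha<\infty),\qquad\mathcal R_\omega\ge\tfrac15e^{-\lambda R}n^{-1/2}.
$$

*Proof.* We use only one coordinate of the state. Take $x_0=0$, $M=0$ and
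$$
x_t=\frac1m\sum_{j>r}\varepsilon_j\Big(g(u_{t,j})-\int_0^1g\Big),\qquad\varepsilon_j=\pm1,
$$
where $g$ is continuously differentiable, $0\le g\le1$ and $|g'(v)|\le1/\bar v$. Conditions (i) and (ii) hold, and (iii) is Hoeffding's inequality. We bound the squared error from below, for each fixed array, on average over independent fair signs and over two test problems. Averaging over the array then gives one problem that attains the bound.

For (a), take $g_1(v)=(1-4nv)_+^2$ and $g_2=g_1^2$. Their integrals are $1/(12n)$ and $1/(20n)$. In any one column, the sums $S_i=\sum_tg_i(u_{t,j})$ satisfy $S_2\le S_1^2$. So $|S_1-1/12|$ and $|S_2-1/20|$ cannot both be below $1/50$. Averaging over the signs removes the cross terms between columns. The mean squared error for the average of $x_t$, over the signs and the two choices of $g$, is then at least $1/(5000mn^2)$. We take $f$ to be a small fixed multiple of $x$ on $|x|\le R+1$, and zero elsewhere.

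For (b), take $g(v)=v$. We have $\lambda/m\le\pi/2$, so every cosine below is nonnegative, and the diagonal terms give
$$
E_\varepsilon\bigg|\frac1n\sum_te^{\mathrm i\lambda x_t}\bigg|^2=\frac1{n^2}\sum_{t,t'}\prod_{j>r}\cos\frac{\lambda(u_{t,j}-u_{t',j})}m\ge\frac1n.
$$
With $y=\lambda/(2m)$, the stationary mean of $e^{\mathrm i\lambda x}$ is
$$
(\sin y/y)^m\le e^{-my^2/6}=(2n)^{-1/2}.
$$
The root mean square error for $e^{\mathrm i\lambda x}$ is thus at least $(1-2^{-1/2})n^{-1/2}$. Averaged over $\cos\lambda x$ and $\sin\lambda x$, the squared error is at least $1/(25n)$. These two functions satisfy (iv) after division by $\lambda^\alpha$ when $\alpha$ is finite, and after division by $e^{\lambda R}$ when $\alpha=\omega$. □

Theorems 3 and 4 together establish (1).

The last bound of Theorem 4 explains the restriction on $n$. If $\log(2n)=c_*m$ with $c_*\le1/5$, then
$$
\mathcal R_\omega\ge\tfrac15\,n^{-1/2}(2n)^{-R\sqrt{12/c_*}}.
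$$
However small $c_*$ is, there is an analytic class, with small $R$, on which no driving sequence does much better than the Monte Carlo exponent at these run lengths. Thus $\log n=o(m)$ is the range in which the exponent $-1$ is available for every analytic class, and it cannot be widened to $\log n\le c_*m$ for any universal $c_*$.

## 8. Example: Probit regression

Let $X_1,\dots,X_m\in\mathbb R^p$ be predictors, with binary responses $Y_j$ and $\Pr(Y_j=1\mid\beta)=\Phi(X_j^{\mathsf T}\beta)$. The prior is flat. After a linear change of parameters we may assume that $\sum_jX_jX_j^{\mathsf T}=mI$.

The sampler of Albert and Chib (1993) draws $Z_j\sim N(X_j^{\mathsf T}\beta,1)$, truncated to be positive if $Y_j=1$ and negative otherwise. It then draws $\beta\sim N(m^{-1}\sum_jX_jZ_j,\ m^{-1}I)$. All variables are generated by inversion, so $q=r=p$.

**Theorem 5.** *Suppose that $|X_j|\le B$ for all $j$, that the maximum likelihood estimate $\hat\beta$ exists with $|\hat\beta|\le B$, and that the sampler starts within $Bm^{-1/2}$ of $\hat\beta$. Let $f(\beta)=h^{\mathsf T}\beta$ with $|h|=1$. For every $\epsilon>0$ there are $C$ and $c$, depending only on $p$, $B$ and $\epsilon$, such that the array of Section 6 gives*
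$$
E(\hat\mu-\mu)^2\le C\,\mathrm{Var}_\pi(f)\,n^{-2+\epsilon}\qquad\text{whenever }n\le e^{cm}.
$$
*The conclusion of Theorem 2 also holds for this $f$.*

*Proof.* Put $w_j=(2Y_j-1)X_j$, $H=\log\Phi$ and $J=H^{-1}$. The $v$ quantile of $N(y,1)$ truncated to $(0,\infty)$ is
$$
Z(y,v)=y-J\big(H(y)+\log(1-v)\big).
$$
The update is
$$
\Psi(\beta,u)=\frac1m\sum_{j=1}^mw_jZ(w_j^{\mathsf T}\beta,v_j)+m^{-1/2}\big(\Phi^{-1}(u_1),\dots,\Phi^{-1}(u_p)\big)^{\mathsf T},
$$
where $v_j=u_{p+j}$ if $Y_j=1$ and $v_j=1-u_{p+j}$ otherwise. We verify Definition 1 for $x=\beta-\hat\beta$ and $\alpha=\omega$, with constants that depend only on $p$ and $B$.

The function $J$ solves $J'=\psi(J)$, where
$$
\psi(w)=\frac{\Phi(w)}{\Phi'(w)}=\int_0^\infty e^{wy-y^2/2}\,dy .
$$
This $\psi$ is entire and is bounded by $A=\psi(B^2+1)$ on $\operatorname{Re}w\le B^2+1$. Picard iteration extends $J$ holomorphically to the disc of radius $1/A$ about any real point of $(-\infty,H(B^2)]$, with $|J'|\le A$ there. The extensions agree on the real line and hence on their overlaps.

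For small enough $R$ and complex $|x|<2R$, the function $H(w_j^{\mathsf T}(\hat\beta+x))$ is holomorphic and within $1/(2A)$ of its value at $x=0$. So $Z(w_j^{\mathsf T}(\hat\beta+x),v)$ is holomorphic in $x$ and analytic in $v$, and $|\partial_vZ|\le A/\bar v$. This gives (ii) for the latent inputs and a bound on $\|M\|$. For the parameter inputs let $y=|\Phi^{-1}(v)|$. The normal tail bounds $\bar v\le C\Phi'(y)/(1+y)$ and $W(v)\le C(1+y)^2$ give $(\Phi^{-1})'(v)\le C/(\bar v\sqrt{W(v)})$, as required.

The truncated normal has mean $y+H'(y)$ and variance $1+H''(y)\in(0,1)$. The log likelihood is $\mathcal L(\beta)=\sum_jH(w_j^{\mathsf T}\beta)$, so $M(x)=x+m^{-1}\nabla\mathcal L(\hat\beta+x)$. Thus $M(0)=0$, and
$$
M'(0)=\frac1m\sum_jw_jw_j^{\mathsf T}\big(1+H''(w_j^{\mathsf T}\hat\beta)\big)
$$
has norm at most $\max_{|y|\le B^2}(1+H''(y))<1$. This proves (i).

The Hessian of $\mathcal L$ lies between $-mI$ and $0$ everywhere, and is at most $-cmI$ for $|x|\le1$. The posterior density of $x$ is therefore at most $Cm^{p/2}\exp(-cm\min(|x|^2,|x|))$. This proves (iii), and also that $\int_{|x|\ge R}|x|\,d\pi\le Ce^{-cm}$.

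Theorems 2 and 3 now apply to $h^{\mathsf T}x\,1_{|x|<R}$. To remove the truncation, note that $\partial_yZ=1-H'(y)/H'(y-Z)\in(0,1)$ for real $y$. So $\Psi(\cdot,u)$ is nonexpansive on $\mathbb R^p$, and $|x_t|\le|x_0|+\sum_{i\le t}|e_i(0)|$ has $L^4$ norm at most $Cn$. The truncation changes $\hat\mu$ only if some row is not good, which has probability at most $Cne^{-cm}$. By Hölder's inequality the effect is $O(m^{-1/2}n^{-1})$ in $L^2$.

Finally $\mathrm{Var}_\pi(f)\ge1/m$, since that is the conditional variance of $f$ given the latent variables. □

For comparison, the autocovariances of a stationary IID-driven data augmentation chain are nonnegative (Liu, Wong and Kong, 1994). Its mean squared error is at least $\mathrm{Var}_\pi(f)/n$. Theorem 5 thus gives an improvement by a factor of order at least $n^{1-\epsilon}$, however large $m$ is compared with $n$.

## 9. Discussion

For the samplers studied here, more latent variables make QMC inputs more effective. The total influence of those variables stays bounded while their total fluctuation shrinks, so high order interactions lose importance. For $\alpha\ge2$, Lemma 3 with $K=1$ shows that $F$ is a sum of functions of single inputs, up to an $L^2$ error of $O(1/m)$. The posterior scale is $m^{-1/2}$. This is a precise form of the low effective dimension that Tribble and Owen suggested as the reason for the success of Liao's (1998) method.

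The results have definite limits. The constants are not explicit, so we make no numerical claim about a data set with $m=39$. The theorems give no rate for fixed $m$ as $n\to\infty$. The lower bounds concern the equally weighted average and the worst case over $\mathcal S_\alpha$, and a particular model such as probit regression might allow more.

The seed search in Section 6 is finite and need only be done once for each $(N,m,r)$, but we have not shown that it can be done quickly. Theorem 2 needs no search beyond drawing a primitive root. Discrete latent variables and accept-reject steps violate condition (ii), and we leave their optimal rates open.
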